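# The Schur Vectors of Random Normal Matrices from the Rounded Skew-Symmetric Part

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schur vectors of a real normal matrix with distinct imaginary parts can be computed from its skew-symmetric part. We determine the accuracy that is lost when this part is stored in floating point arithmetic. The matrix has even order $n\to\infty$. It is either Haar-distributed on $\mathrm{SO}(n)$, or it has Haar-distributed Schur vectors and independent eigenvalue pairs with uniform phases and mildly restricted moduli. The skew-symmetric part is correctly rounded at a precision $\varepsilon\le n^{-5}$, and all other operations are exact. No stochastic model of rounding is assumed. We prove that the relative residual, divided by $c_n\varepsilon n$ for an explicit $c_n$ of order one, converges in distribution to $1/|Z|$, where $Z$ is standard normal. No rule that selects the Schur vectors from the rounded skew-symmetric part does asymptotically better, even if it knows the moduli of the eigenvalues and the signs of their real parts. If the rule receives $b$ further bits about the matrix, $1\ll b\le cn^2$, the smallest attainable residual is of order $\varepsilon n/\sqrt b$. Finally, a sparse correction reduces the loss from $n$ to any prescribed factor tending to infinity, with $o(n^3)$ additional flops in probability.

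**Key words.** Normal matrices, orthogonal matrices, Schur decomposition, rounding errors, random matrices, average-case analysis, lower bounds.

**AMS subject classifications.** 65F15, 65G50, 15B10, 15B52, 60B20.

## 1. Introduction

The symmetric part $H$ and the skew-symmetric part $\Omega$ of a real normal matrix $A$ commute. If the eigenvalues of $A$ have distinct imaginary parts, the Schur vectors of $\Omega$ are therefore Schur vectors of $A$. Mataigne and Gallivan [11] built an eigensolver on this observation. Its *fast route* computes a real Schur decomposition (RSD) of $\Omega$ and recovers the real parts of the eigenvalues by Rayleigh quotients. It costs $\sim\frac{14}{3}n^3$ flops, as much as a Hessenberg factorization. The skew-symmetric part has since been used in a Jacobi-like algorithm [10] and to halve the size of orthogonal eigenvalue problems [9]. Related methods diagonalize the two parts in turn [18], or diagonalize a random complex combination of them [6].

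The fast route loses accuracy when two eigenvalues have close imaginary parts but distant real parts. In [11, Thm. 4.4], the residual is bounded by the backward error on $\Omega$ times

$$1+\max_{i\ne j}\left|\frac{\operatorname{Re}(z_i-z_j)}{\operatorname{Im}(z_i-z_j)}\right|,\tag{1.1}$$

where the $z_j$ are the eigenvalues in the upper half-plane. The size of (1.1) for random matrices is not estimated there, but the experiments of [11, Sec. 5] show a residual that grows linearly with $n$. For the method of [6], the error is amplified by at most $\mathcal O(n^{3.5})$ with constant probability. These are upper bounds for particular algorithms. They leave open a question about $\Omega$ itself: *once it has been rounded, how accurately does it determine the Schur vectors of $A$, and how much more must be known to do better?*

Our answer borrows from several subjects. Poisson limits for close pairs of independent points are due to Silverman and Brown [17], and the associated stable laws are studied in [5]. Ben Arous and Bourgade [2] obtained such limits for the smallest gaps of random matrices, and we follow their use of factorial moments. Heavy-tailed eigenvector sensitivity in spectra without level repulsion is familiar in physics, see, e.g., [16]. Probabilistic rounding error analysis usually postulates independent errors [7], whereas we derive their distribution from that of the input, in the spirit of [4]. Our correction is a sparse form of the first-order refinement step of [13, 3].

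**Contributions.** We consider two ensembles of even order: Haar-distributed special orthogonal matrices, and a family that contains the random normal matrices of experiment E2 in [11]. We assume $\varepsilon\le n^{-5}$. We show that (1.1) is of order $n^2$, with a Fréchet limit (Theorem 3.1). If $\Omega$ is correctly rounded and everything else is exact, the residual is smaller than this suggests, and satisfies

$$\frac{\|A\widehat Q-\widehat Q\widehat S\|_{\mathrm F}}{c_n\,\varepsilon n\,\|A\|_{\mathrm F}}\ \Longrightarrow\ \frac1{|Z|}$$

in both ensembles (Theorem 4.5). A single rounding of each entry thus produces linear growth. No choice of Schur vectors based on the rounded $\Omega$ improves on this law, not even in the constant (Theorem 5.2). With $b$ additional bits, and given the moduli and the signs of the real parts of the eigenvalues, the optimal residual is of order $\varepsilon n/\sqrt b$ for $1\ll b\le cn^2$ (Theorems 5.3 and 6.2). In particular, a residual $\mathcal O(\varepsilon)$ requires of the order of $n^2$ bits. On the other hand, a sparse correction reaches $\varepsilon t$, for any $t\to\infty$, without changing the leading term of the operation count (Theorem 6.1). To our knowledge, no limit law or lower bound was known for methods of this type.

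**Overview.** Section 2 introduces the ensembles and the floating point setting. Section 3 studies the factor (1.1). In Section 4, we derive the distribution of the rounding errors and of the residual. Section 5 contains the lower bounds and Section 6 the correction. One technical lemma is proved in Appendix A.

**Notation.** We write $H=\frac12(A+A^\top)$, $\Omega=\frac12(A-A^\top)$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. The imaginary unit is $\mathrm i$, and $Z$ is a standard normal variable. Limits are taken as $n\to\infty$, the arrow $\Rightarrow$ denotes convergence in distribution, and "w.h.p." means with probability tending to $1$. We write $X\prec Y$ if $X\le n^cY$ w.h.p. for every $c>0$, and $\mathcal O_\prec(Y)$ for a term whose Frobenius norm is $\prec Y$. We write $X=\mathcal O_P(Y)$ if for every $\delta>0$ there is $C_\delta$ such that $\mathbb P(X>C_\delta Y)\le\delta$ for large $n$. Constants may depend on the ensemble, but not on $n$, $\varepsilon$ or the parameters $t$ and $b$. Quantities that are undefined on an event of vanishing probability take arbitrary values there.

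## 2. Preliminaries

### 2.1. Random normal matrices

Let $n=2p$ and

$$A=QSQ^\top,\qquad S=\bigoplus_{j=1}^p(x_jI_2+y_jJ),\qquad z_j=x_j+\mathrm iy_j=\lambda_je^{\mathrm i\theta_j},\quad\theta_j\in(0,\pi),$$

where $Q$ is Haar-distributed on $\mathrm O(n)$ and independent of the eigenvalues. We consider two distributions of the eigenvalues.

- **Ensemble H.** All $\lambda_j=1$, and the phases have a density proportional to $\prod_{i<j}(x_i-x_j)^2$. Then $A$ is Haar-distributed on $\mathrm{SO}(n)$.
- **Ensemble U.** All phases and moduli are independent. The phases are uniform. The moduli are copies of a fixed variable $\lambda\in(0,2]$ such that $\mathbb E\lambda^{-a}<\infty$ for all $a<1$.

Experiment E2 of [11] is Ensemble U with $\lambda$ uniform on $(0,2)$. In Ensemble H, the $k$-point correlation function $\rho_k$ of the phases is the $k\times k$ determinant of the positive semidefinite kernel [12, Chap. 3]

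$$\mathsf k(\theta,\phi)=\frac{\mathsf d(\theta-\phi)+\mathsf d(\theta+\phi)}{2\pi},\qquad \mathsf d(u)=\frac{\sin((2p-1)u/2)}{\sin(u/2)}.\tag{2.1}$$

Hadamard's inequality gives $\rho_k\le(2p/\pi)^k$. Hence, for large $n$, the expected sum of a nonnegative function over $k$-tuples of distinct eigenvalues is at most $C_k$ times its value in Ensemble U with $\lambda=1$. We refer to this as *domination*. If $k$ phases stay away from each other and from $0$ and $\pi$, then (2.1) gives $\rho_k\sim(p/\pi)^k$.

Let $s^2=\frac12\mathbb E\lambda^2$, with $\lambda=1$ in Ensemble H. By Chebyshev's inequality, using $\rho_2\le\rho_1\rho_1$ in Ensemble H, we have $\|\Omega\|_{\mathrm F}^2/n\to s^2$ and $\|A\|_{\mathrm F}^2/n\to2s^2$ in probability.

The indices $i,j$ range over $1,\dots,p$. As eigenvalue indices, $k,l$ range over $\pm1,\dots,\pm p$, with $z_{-j}=\overline{z_j}$. The *amplification factors* and the smallest gap are

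$$\kappa_{kl}=\frac{|z_k-z_l|}{|y_k-y_l|}\quad(k\ne l),\qquad g=\min_{k\ne l}|y_k-y_l|.$$

Note that $\kappa_{i,-j}\le\kappa_{ij}$, and that (1.1) differs from $\max\kappa_{ij}$ by at most $1$.

### 2.2. The fast route in floating point arithmetic

We use binary floating point numbers with rounding to nearest and without underflow or overflow. The spacing of these numbers around $\omega$ is $\varepsilon\operatorname{ufp}(\omega)$, where $\operatorname{ufp}(\omega)=2^{\lfloor\log_2|\omega|\rfloor}$. **Throughout the paper, we assume that $\varepsilon=\varepsilon_n\le n^{-5}$.**

Given a skew-symmetric approximation $\widehat\Omega$ of $\Omega$, the fast route computes an RSD

$$\widehat\Omega=\widehat Q\Big(\bigoplus_j\widehat y_jJ\Big)\widehat Q^\top,\qquad 0\le\widehat y_1\le\dots\le\widehat y_p.$$

With $\widehat q_1,\dots,\widehat q_n$ the columns of $\widehat Q$, it then sets

$$\widetilde x_j=\widehat q_{2j-1}^\top H\widehat q_{2j-1},\qquad\widehat S=\bigoplus_j(\widetilde x_jI_2+\widehat y_jJ).$$

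We take these operations to be exact. Our main case is $\widehat\Omega=\mathrm{fl}(\Omega)$, the entrywise correctly rounded skew-symmetric part. This is the most accurate floating point approximation that an implementation can store.

### 2.3. Separation of the eigenvalues

**Lemma 2.1.** *In both ensembles,*

$$\sum_j\Big(\frac1{y_j}+\frac1{|x_j|}\Big)\prec n,\qquad\sum_{i<j}\Big(\frac1{|y_i-y_j|}+\frac1{|x_i-x_j|}\Big)\prec n^2.$$

*In particular, $1/g\prec n^2$.*

*Proof.* Consider Ensemble U and fix $a<1$. The variables $y_j$ and $|x_j|$ have the same density

$$\varphi(y)=\mathbb E\Big[\tfrac2\pi(\lambda^2-y^2)^{-1/2}\,\mathbf 1_{0<y<\lambda}\Big].$$

By Minkowski's inequality, $\|\varphi\|_{L^q}\le C_q\mathbb E\lambda^{1/q-1}<\infty$ for $1\le q<2$. The Hardy–Littlewood–Sobolev inequality with $q=2/(2-a)$ gives $\mathbb E|y_1-y_2|^{-a}<\infty$, and the same holds for $|x_1-x_2|\ge\big||x_1|-|x_2|\big|$. Moreover, $\mathbb Ey_1^{-a}=\mathbb E\lambda^{-a}\,\mathbb E(\sin\theta_1)^{-a}<\infty$.

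For positive numbers, $\sum v^{-1}\le(\sum v^{-a})^{1/a}$. By Markov's inequality, the two sums are therefore $\mathcal O_P(n^{1/a})$ and $\mathcal O_P(n^{2/a})$, and $a<1$ is arbitrary. Ensemble H follows by domination. ∎

## 3. The distribution of the amplification factors

The eigenvalues of a Haar-distributed matrix repel each other, but the eigenvalues near $e^{\mathrm i\theta}$ do not repel those near $e^{\mathrm i(\pi-\theta)}$. This is consistent with a theorem of Rains [14], by which the eigenvalues of $A^2$ form two independent families. As a result, the two ensembles have the same limit.

**Theorem 3.1.** *Let $N(t)$ be the number of pairs $i<j$ with $\kappa_{ij}>t$. In both ensembles, the following holds.*

*(a) $\mathbb EN(t)\le Cn^2/t$ for all $t>0$.*

*(b) The points $n^2/\kappa_{ij}$, $i<j$, converge in distribution to a Poisson process on $[0,\infty)$ with intensity $1/(2\pi)$. In particular, $\mathbb P(\max\kappa_{ij}\le xn^2)\to e^{-1/(2\pi x)}$ for $x>0$.*

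*(c) There are $c_1,t_0>0$ such that $N(t)\ge c_1n^2/t$ w.h.p. whenever $t_0\le t=o(n^2)$.*

*Proof.* For $t\ge1$, we have $\kappa_{ij}>t$ if and only if the chord from $z_i$ to $z_j$ makes an angle less than $\alpha=\arcsin(1/t)$ with the real axis. For $\delta\ge0$, let $\mathcal G_\delta=\{x+\mathrm iy:|x|>\delta,\ y>\delta\}$. Call a pair *regular* if both eigenvalues belong to $\mathcal G_\delta$.

*One pair.* In Ensemble U, $(z_1,z_2)$ is distributed as a pair $(\zeta_1,\zeta_2)$ of independent rotation-invariant points, conditioned on the event, of probability $\frac14$, that both lie in the upper half-plane. Write $\zeta_m=e^{\mathrm i\phi}w_m$, where $\phi\in(-\frac\pi2,\frac\pi2]$ is the angle of the chord. By rotation invariance, $\phi$ is uniform and independent of $(w_1,w_2)$. Hence $\mathbb P(\kappa_{12}>t)\le8\alpha/\pi$. With domination and $N(t)\le n^2$, this proves (a).

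The points $w_1,w_2$ have the same imaginary part, which is positive with probability $\frac12$. Almost surely, they do not lie on the axes. Thus, for $\delta=0$ and for all but countably many $\delta>0$,

$$\mathbb P(\kappa_{12}>t,\ \text{regular})=\frac4{\pi t}\,(m_\delta+o(1))\quad\text{as }t\to\infty,\tag{3.1}$$

where $m_\delta=2\,\mathbb P(w_1,w_2\in\mathcal G_\delta)$ tends to $m_0=1$ as $\delta\to0$. We only use such values of $\delta$.

*Overlapping pairs.* Fix $\delta>0$. On the event $z_j\in\mathcal G_\delta$, the density of $y_j$ given $\lambda_j$ is $2/(\pi|x_j|)\le1/\delta$. Moreover, $\kappa_{ij}>t$ implies $|y_i-y_j|<4/t$. Consider the graph of regular pairs with $\kappa_{ij}>t$. By integrating along a spanning tree, the expected number of its connected subgraphs on $m$ vertices is at most

$$C_{m,\delta}\,n^mt^{1-m}.\tag{3.2}$$

By domination, this holds in both ensembles.

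*Proof of (b).* Let $I$ be a finite union of bounded intervals, and count the regular pairs with $n^2/\kappa_{ij}\in I$. For $t$ of order $n^2$, the bound (3.2) is $\mathcal O(n^{2-m})$. Only tuples of disjoint pairs therefore contribute to the limit of the $k$th factorial moment. In Ensemble U, independence and (3.1) show that this limit is $(m_\delta|I|/2\pi)^k$.

In Ensemble H, we have $\kappa_{ij}=1/|\cos\frac{\theta_i+\theta_j}2|$, so the phases of a counted pair are $\theta$ and $\pi-\theta+\mathcal O(n^{-2})$. For almost every choice of $k$ values of $\theta$, the $2k$ phases stay separated and $\rho_{2k}\sim(p/\pi)^{2k}$. By dominated convergence, the limit is the same as in Ensemble U with $\lambda=1$.

The count thus converges to a Poisson variable with mean $m_\delta|I|/2\pi$. By (3.1) and domination, the expected number of omitted pairs is at most $C_I(1-m_\delta+o(1))$. Letting $\delta\to0$ gives the convergence of the full count and of its mean. Kallenberg's criterion for simple point processes [8, Chap. 16] yields (b).

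*Proof of (c).* Fix $\delta>0$ with $m_\delta>\frac12$, and let $N'$ count the regular pairs with $\kappa_{ij}>t$. For $t_0$ large, (3.1) gives $\mathbb EN'\ge2c_1n^2/t$. This also holds in Ensemble H, because the phases of such a pair lie on opposite sides of $\pi/2$ and are separated, so that $\rho_2\sim(p/\pi)^2$ uniformly.

Disjoint pairs contribute at most $(\mathbb EN')^2$ to $\mathbb EN'^2$, by independence or by Fischer's inequality $\rho_4\le\rho_2\rho_2$. By (3.2),

$$\operatorname{Var}N'\le\mathbb EN'+Cn^3t^{-2}=o\big((\mathbb EN')^2\big),$$

and Chebyshev's inequality concludes the proof. ∎

## 4. Analysis of the fast route

From now on, the eigenvalues are sorted so that $y_1<\dots<y_p$. This does not affect the distribution of $Q$. We define the *label* of $A$ as $\ell=(\lambda_j,\operatorname{sign}x_j)_{j=1}^p$. The matrix $A$ is determined by $\ell$ and $\Omega$.

### 4.1. Sensitivity of the invariant subspaces

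Let $u_{\pm j}=(\widehat q_{2j-1}\mp\mathrm i\widehat q_{2j})/\sqrt2$ and $\widehat y_{-j}=-\widehat y_j$, so that $\widehat\Omega u_k=\mathrm i\widehat y_ku_k$. Let $v_k$ be the unit eigenvectors of $A$, normalized by $u_k^*v_k\ge0$. These vectors are the columns of unitary matrices $U$ and $V$.

Let $\widehat z_j=\widehat x_j+\mathrm i\widehat y_j$ be the point of modulus $\lambda_j$ whose real part has the sign of $x_j$, and let $\widetilde z_j=\widetilde x_j+\mathrm i\widehat y_j$. We extend both by conjugation and denote their amplification factors by $\widehat\kappa_{kl}$ and $\widetilde\kappa_{kl}$. For $E=\Omega-\widehat\Omega$, define

$$f_{kl}=u_k^*Eu_l,\qquad L(E)_{kl}=\frac{\widehat z_k-\widehat z_l}{\mathrm i(\widehat y_k-\widehat y_l)}\,f_{kl}\quad(k\ne l),\qquad L(E)_{kk}=0.$$

The linear map $L$ depends only on $\ell$ and the RSD of $\widehat\Omega$. Since $E$ is real and skew-symmetric, $f_{k,-k}=0$ and

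$$\|L(E)\|_{\mathrm F}^2=4\sum_{i<j}\big(\widehat\kappa_{ij}^2|f_{ij}|^2+\widehat\kappa_{i,-j}^2|f_{i,-j}|^2\big).\tag{4.1}$$

**Lemma 4.1.** *Uniformly over all skew-symmetric $E$ with $\|E\|_{\mathrm F}\le C\varepsilon\sqrt n$, we have*

$$U^*AU=\operatorname{diag}(z_k)+L(E)+\mathcal O_\prec(\varepsilon^2n^5),\tag{4.2}$$

$$\|U-V\|_{\mathrm F}\prec\varepsilon n^{5/2},\qquad\|\widehat z-z\|_2\prec\varepsilon n^{3/2},\qquad\|\widetilde z-z\|_2\le\|E\|_{\mathrm F}+\mathcal O_\prec(\varepsilon^2n^5).$$

*Moreover, $\widehat\kappa_{kl}/\kappa_{kl}$ and $\widetilde\kappa_{kl}/\kappa_{kl}$ tend to $1$ in probability, uniformly in $k,l$.*

*Proof.* Let $\vartheta=\|E\|_{\mathrm F}/g\prec\varepsilon n^{5/2}$. We may assume $\vartheta\le\frac18$. By the Hoffman–Wielandt inequality, $\|\widehat y-y\|_2\le\|E\|_{\mathrm F}$. Hence $|\widehat y_k-\widehat y_l|$ and $|\widehat y_k-y_l|$ are at least $g/2$ for $k\ne l$. Since $|\widehat y_j^2-y_j^2|\le5\|E\|_{\mathrm F}$ and $\max_jx_j^{-2}\prec n^2$, the points $\widehat z_j$ exist w.h.p., and

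$$|\widehat x_j-x_j|\le5\|E\|_{\mathrm F}/|x_j|.\tag{4.3}$$

Lemma 2.1 then gives the bound on $\widehat z-z$.

The identity $u_k^*Ev_l=\mathrm i(y_l-\widehat y_k)u_k^*v_l$ yields $\sum_{k\ne l}|u_k^*v_l|^2\le4\vartheta^2$. This proves the bound on $U-V$. Write $U^*AU=\operatorname{diag}(d_k)+M$, where $M$ has a zero diagonal. Since $d_k-z_k=\sum_l(z_l-z_k)|u_k^*v_l|^2$, we have $\sum_k|d_k-z_k|\le16\vartheta^2$.

The matrix $U^*AU$ commutes with $U^*\Omega U=\mathrm i\operatorname{diag}(\widehat y_k)+F$, where $F=[f_{kl}]$. Therefore,

$$\mathrm i(\widehat y_k-\widehat y_l)M_{kl}=(d_k-d_l)f_{kl}+(MF-FM)_{kl}\qquad(k\ne l).$$

It follows that $\|M\|_{\mathrm F}\le8\vartheta+4\vartheta\|M\|_{\mathrm F}$, and thus $\|M\|_{\mathrm F}\le16\vartheta$. The commutator consequently contributes $\mathcal O(\vartheta^2)$ to $M$. Replacing $d_k$ by $\widehat z_k$ in the first term changes $M$ by $\mathcal O_\prec(\varepsilon n^{3/2}\vartheta)$. This proves (4.2).

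Next, $\widetilde x_j$ is half the sum of the four entries of $U^*AU$ with indices in $\{\pm j\}$, and $L(E)$ vanishes there. Hence $\|\widetilde x-x\|_2\prec\varepsilon^2n^5$, which gives the bound on $\widetilde z-z$. Finally, the numerator and the denominator of $\kappa_{kl}$ are at least $g$ and are perturbed by $\mathcal O_\prec(\varepsilon n^{3/2})$. The relative change is $\prec\varepsilon n^{7/2}$, which tends to zero. ∎

Since $\widehat Q\widehat S\widehat Q^\top=U\operatorname{diag}(\widetilde z_k)U^*$ and $\varepsilon^2n^5\le\varepsilon$, we obtain w.h.p.

$$\|A\widehat Q-\widehat Q\widehat S\|_{\mathrm F}=\|L(E)\|_{\mathrm F}+\mathcal O(\varepsilon\sqrt n).\tag{4.4}$$

### 4.2. The distribution of the rounding errors

In the rest of Section 4 and in Section 5, $\widehat\Omega=\mathrm{fl}(\Omega)$. In particular, $\|E\|_{\mathrm F}\le\varepsilon\sqrt n$.

The vectors $u_j$ are defined up to phases, which do not affect $|f_{kl}|$. We draw these phases uniformly and independently of $A$. The phases of the $v_j$ are then uniform given $A$. Hence the matrix $Q$ formed from the $v_j$ is still Haar-distributed and independent of the eigenvalues. Let $\mathcal F$ be the $\sigma$-algebra generated by $\ell$, $\widehat\Omega$ and the phases of the $u_j$.

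The error $E$ is a deterministic function of $A$. The next lemma shows that it is nevertheless random for an observer who only knows $\mathcal F$.

**Lemma 4.2.** *There is a random skew-symmetric matrix $E^\circ$, equal to $E$ w.h.p., whose entries $e_{\mu\nu}$, $\mu<\nu$, are conditionally on $\mathcal F$ independent and uniform on $[-h_{\mu\nu}/2,h_{\mu\nu}/2]$, where $h_{\mu\nu}=\varepsilon\operatorname{ufp}(\widehat\omega_{\mu\nu})$. Moreover, w.h.p., $\operatorname{ufp}(\widehat\omega_{\mu\nu})=\operatorname{ufp}(\omega_{\mu\nu})$ for all $\mu<\nu$.*

*Proof.* By Weyl's integration formula, the Lebesgue measure on skew-symmetric matrices is proportional to $\prod_{i<j}(y_j^2-y_i^2)^2\,dy\,dQ$. For a fixed label, $|d\theta_j|=dy_j/|x_j|$. Hence the density of $\Omega$ given $\ell$ is

$$\rho_\ell(\Omega)=c_\ell\,w\prod_j|x_j|^{-1}\prod_{i<j}(y_j^2-y_i^2)^{-2}\quad\text{on }\{y_j<\lambda_j\text{ for all }j\},$$

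where $w=1$ in Ensemble U and $w=\prod_{i<j}(x_i-x_j)^2$ in Ensemble H.

Let $\mathcal C$ be the box of skew-symmetric matrices with the same rounding as $\Omega$. Its diameter is at most $\gamma=C\varepsilon\sqrt n$. As $\Omega'$ ranges over $\mathcal C$, each $y_j$ moves by at most $\gamma$. As in (4.3), each $x_j$ moves by at most $5\gamma/|x_j|\prec\gamma n$. By Lemma 2.1, the relative changes of all factors $|x_j|$, $x_i-x_j$ and $y_j\pm y_i$ sum to $\mathcal O_\prec(\gamma n^3)=\mathcal O_\prec(\varepsilon n^{7/2})$. Therefore,

$$\inf_{\Omega'\in\mathcal C}\rho_\ell(\Omega')/\rho_\ell(\Omega)\to1\quad\text{in probability}.$$

Let $\overline\rho_\ell(\Omega)$ be the average of $\rho_\ell$ over $\mathcal C$. The expected total variation distance between the law of $\Omega$ given $\mathcal F$ and the uniform law on $\mathcal C$ equals $\mathbb E(1-\overline\rho_\ell(\Omega)/\rho_\ell(\Omega))_+$. It thus tends to zero.

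It remains to exclude the entries that round to a power of two in modulus, whose rounding interval is not centered. Let $K=\frac12(S-S^\top)$ and let $r_\mu$ be the rows of $Q$, written as column vectors. Then $\omega_{12}=r_1^\top Kr_2$ and $Kr_1\perp r_1$. Given $K$ and $r_1$, it follows that

$$\omega_{12}=\|Kr_1\|_2\,\xi,\tag{4.5}$$

where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. For $n\ge4$, the density of $|\omega_{12}|$ is thus nonincreasing. Consequently, for every integer $m$,

$$\mathbb P\big(2^{-m}|\omega_{12}|\in[1-\varepsilon,1+\varepsilon]\big)\le C\varepsilon\,\mathbb P\big(2^{-m}|\omega_{12}|\in[\tfrac12,\tfrac34]\big).$$

The events on the right are disjoint. Summing over $m$ and over the entries bounds the probability of an exceptional entry by $Cn^2\varepsilon\to0$. Outside this event, $\mathcal C$ is centered at $\widehat\Omega$ with sides $h_{\mu\nu}$, and rounding preserves $\operatorname{ufp}$. A maximal coupling of the conditional laws gives $E^\circ$. ∎

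Whenever we condition on $\mathcal F$, we replace $E$ by $E^\circ$. By (4.5), $\sqrt n\,\omega_{\mu\nu}$ has bounded moments of every order, conditionally on the eigenvalues. So do the entries of $\sqrt nQ$. In particular, all entries of $\Omega$ and $Q$ are simultaneously $\prec n^{-1/2}$.

We next compute the conditional covariance of the $f_{kl}$. Equip skew-symmetric matrices with the inner product $\langle E,T\rangle=\sum_{\mu<\nu}e_{\mu\nu}T_{\mu\nu}$. The matrices $\widehat q_m\widehat q_{m'}^\top-\widehat q_{m'}\widehat q_m^\top$, $m<m'$, are orthonormal. By expanding $u_i^*Eu_{\pm j}$, we see that the numbers

$$\sqrt2\operatorname{Re}f_{i,\pm j},\qquad\sqrt2\operatorname{Im}f_{i,\pm j}\qquad(i<j)$$

are the coordinates $\langle E,\widehat T\rangle$ of $E$ along an orthonormal family of *directions* $\widehat T$. Let $T$ denote the corresponding directions formed with $Q$. The variances $h_{\mu\nu}^2/12$ are neither equal nor independent of these directions. The next lemma shows that they average out. We need it for two weights,

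$$\psi_1(\omega)=n\operatorname{ufp}(\omega)^2,\qquad\psi_2(\omega)=n\min\{\operatorname{ufp}(\omega),\operatorname{ufp}(n^{-1/2})\}^2.$$

For either weight, $\overline\psi=\mathbb E\psi(sZ/\sqrt n)$ lies between two positive constants.

**Lemma 4.3.** *For $\psi=\psi_1$ and $\psi=\psi_2$, the quantity*

$$\max_{T,T'}\ \mathbb E\Big[\,\Big|\sum_{\mu<\nu}\psi(\omega_{\mu\nu})T_{\mu\nu}T'_{\mu\nu}-\overline\psi\,\langle T,T'\rangle\Big|\ \Big|\ z_1,\dots,z_p\Big]$$

*is bounded by a constant and tends to zero in probability. Replacing $\omega,T,T'$ by $\widehat\omega,\widehat T,\widehat T'$ changes all these sums by $\mathcal O_\prec(\varepsilon n^{5/2})$, uniformly in $T,T'$.*

*Proof.* See Appendix A. ∎

By Lemma 4.2, the conditional covariance of $\langle E,\widehat T\rangle$ and $\langle E,\widehat T'\rangle$ is

$$\frac{\varepsilon^2}{12n}\sum_{\mu<\nu}\psi_1(\widehat\omega_{\mu\nu})\widehat T_{\mu\nu}\widehat T'_{\mu\nu}.\tag{4.6}$$

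We set $\eta^2=\varepsilon^2\overline\psi_1/(12n)$.

**Corollary 4.4.** *For every $t=t_n\ge1$, we have $\sum_{k\ne l}\min(\widehat\kappa_{kl},t)^2|f_{kl}|^2=\mathcal O_P(\varepsilon^2nt)$.*

*Proof.* By (4.6) and Lemmas 4.1 and 4.3, the expectation of the sum given $\mathcal F$ is w.h.p. bounded by a random variable whose mean is at most

$$\frac{C\varepsilon^2}n\,\mathbb E\sum_{i<j}\min(\kappa_{ij},t)^2=\frac{C\varepsilon^2}n\int_0^t2u\,\mathbb EN(u)\,du\le C'\varepsilon^2nt.$$

Here we used $\kappa_{i,-j}\le\kappa_{ij}$ and Theorem 3.1(a). Two applications of Markov's inequality conclude the proof. ∎

### 4.3. The limit law of the residual

Define

$$c_n=\frac{\sqrt n}{8\sqrt3\,s}\Big(\mathbb E\operatorname{ufp}(sZ/\sqrt n)^2\Big)^{1/2},\qquad\text{so that}\qquad\eta=\frac{4sc_n\varepsilon}{\sqrt n}.$$

Since $|\omega|/2<\operatorname{ufp}(\omega)\le|\omega|$, we have $0.03<c_n<0.08$. The number $c_n^2$ is a periodic function of $\log_2(s/\sqrt n)$, with mean $1/(512\log2)\approx0.053^2$.

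**Theorem 4.5.** *Let $A$ be drawn from Ensemble H or U, let $\varepsilon\le n^{-5}$, and let $(\widehat Q,\widehat S)$ be the output of the fast route for $\widehat\Omega=\mathrm{fl}(\Omega)$. Then*

$$\frac{\|A\widehat Q-\widehat Q\widehat S\|_{\mathrm F}}{c_n\,\varepsilon n\,\|A\|_{\mathrm F}}\ \Longrightarrow\ \frac1{|Z|}.$$

*The same holds with $\|L(E)\|_{\mathrm F}$ in the numerator.*

*Proof.* By (4.4), it is enough to consider $L(E)$. Let $\Xi=\|L(E)\|_{\mathrm F}^2/(4\eta^2n^4)$ and fix $\Lambda>0$. Since $\max\kappa_{i,-j}\le4/y_1\prec n$, all factors $\widehat\kappa_{i,-j}$ are w.h.p. below $n^2/\Lambda$. By (4.1) and Corollary 4.4,

$$\Xi=\sum_{i<j,\ \widehat\kappa_{ij}>n^2/\Lambda}\Big(\frac{\widehat\kappa_{ij}}{n^2}\Big)^2\frac{|f_{ij}|^2}{\eta^2}+\mathcal O_P(1/\Lambda),\tag{4.7}$$

with constants independent of $\Lambda$.

The pairs in this sum are determined by $\mathcal F$. They belong w.h.p. to the set of pairs with $\kappa_{ij}>n^2/(2\Lambda)$, which depends only on the eigenvalues and has $\mathcal O_P(\Lambda)$ elements. By (4.6) and Lemma 4.3, the conditional covariance matrix of the corresponding variables $\langle E,\widehat T\rangle/\eta$ tends to the identity in probability.

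Given $\mathcal F$, each of these variables is a sum of independent centered terms. The terms are bounded by $h_{\mu\nu}|\widehat T_{\mu\nu}|/\eta\prec n^{-1}$. By Lindeberg's theorem, the $|f_{ij}|^2/\eta^2$ in (4.7) are therefore asymptotically independent exponential variables of mean $1$, conditionally on $\mathcal F$.

We now apply Theorem 3.1(b) and let $\Lambda\to\infty$. This gives $\Xi\Rightarrow\sum_m\xi_m/\Gamma_m^2$, where $(\Gamma_m)$ is a Poisson process of intensity $1/(2\pi)$ and the $\xi_m$ are independent exponential variables. The Laplace transform of this sum at $u>0$ is

$$\exp\Big(-\frac1{2\pi}\int_0^\infty\frac u{u+v^2}\,dv\Big)=e^{-\sqrt u/4}.$$

Since $\mathbb Ee^{-u/Z^2}=e^{-\sqrt{2u}}$, the sum is distributed as $1/(32Z^2)$. Hence $\|L(E)\|_{\mathrm F}/(\eta n^2)\Rightarrow1/(2\sqrt2|Z|)$. The claim follows from $\eta n^2=4sc_n\varepsilon n^{3/2}$ and $\|A\|_{\mathrm F}\sim s\sqrt{2n}$. ∎

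**Remark 4.6.** The bound based on (1.1) overestimates this residual by a factor of order $n$. The limit law has the tail $\sqrt{2/\pi}/x$ and an infinite mean, so medians are more informative than averages in experiments. The residuals of experiment E2 in [11] also grow linearly. Their constant is larger than $c_n$, but they are averages and include the rounding errors of all steps.

**Remark 4.7.** If $\varepsilon\le n^{-5-c}$ for some $c>0$, Lemma 2.1 shows that $g$ is w.h.p. much larger than $\sqrt\varepsilon\|A\|_{\mathrm F}$. The default clustering tests of [11, Alg. 4.1] are then inactive. Without its optional correction step, that algorithm follows the fast route.

## 5. Lower bounds

Theorem 4.5 concerns the exact Schur vectors of $\widehat\Omega$. We now allow any other choice. For $\widetilde Q\in\mathrm O(n)$, define

$$r(\widetilde Q)=\min_{\widetilde S}\frac{\|A\widetilde Q-\widetilde Q\widetilde S\|_{\mathrm F}}{\|A\|_{\mathrm F}},$$

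where $\widetilde S$ ranges over all block diagonal matrices with $2\times2$ blocks. The Schur form may thus be chosen with full knowledge of $A$.

Let $\widetilde P_j$ be the orthogonal projector onto columns $2j-1$ and $2j$ of $\widetilde Q$, and let $\widetilde{\mathcal B}(M)=\sum_j\widetilde P_jM\widetilde P_j$. Then $r(\widetilde Q)\|A\|_{\mathrm F}=\|A-\widetilde{\mathcal B}(A)\|_{\mathrm F}$. Define $\widehat P_j$ and $\widehat{\mathcal B}$ in the same way from $\widehat Q$. Finally, set

$$\widehat A=U\operatorname{diag}(\widehat z_k)U^*,\qquad B(\widetilde Q)=U^*\big(\widehat A-\widetilde{\mathcal B}(\widehat A)\big)U.$$

The matrix $B(\widetilde Q)$ is determined by $\widetilde Q$ and $\mathcal F$. The next lemma shows that changing the Schur vectors can only translate the error $L(E)$, up to a negligible term.

**Lemma 5.1.** *W.h.p., it holds for all $\widetilde Q\in\mathrm O(n)$ simultaneously that*

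$$r(\widetilde Q)\|A\|_{\mathrm F}\ge\min\big\{\varepsilon n^{1.6},\ \|B(\widetilde Q)+L(E)\|_{\mathrm F}-\varepsilon n^{1/4}\big\}.$$

*Proof.* Lemma 4.1 and Theorem 4.5 give $\|A-\widehat A\|_{\mathrm F}\prec\varepsilon n^{3/2}$. Assume that $r(\widetilde Q)\|A\|_{\mathrm F}\le\varepsilon n^{1.6}$. Then, for every $j$,

$$\|\widetilde P_j\widehat A-\widehat A\widetilde P_j\|_{\mathrm F}\le\|\widehat A-\widetilde{\mathcal B}(\widehat A)\|_{\mathrm F}\le2\varepsilon n^{1.6}.$$

The eigenvalues of $\widehat A$ are $g/2$-separated. The off-diagonal part of $P=U^*\widetilde P_jU$ therefore has Frobenius norm at most $\zeta=4\varepsilon n^{1.6}/g\prec\varepsilon n^{3.6}$.

Since $P$ is a projector, $\sum_kP_{kk}(1-P_{kk})\le\zeta^2$. Its diagonal is thus within $2\zeta^2$ of a vector of zeros and ones, in the $1$-norm. Moreover, $P$ has trace $2$, and $P_{kk}=P_{-k,-k}$ because $\widetilde P_j$ is real. Hence $\widetilde P_j$ is within $2\zeta$ of one of the $\widehat P_i$. The $\widetilde P_j$ are mutually orthogonal, so after renumbering we have $\|\widetilde P_j-\widehat P_j\|_2\le2\zeta$ for all $j$.

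For every matrix $M$, write

$$(\widetilde{\mathcal B}-\widehat{\mathcal B})(M)=\sum_j(\widetilde P_j-\widehat P_j)M\widetilde P_j+\sum_j\widehat P_jM(\widetilde P_j-\widehat P_j).$$

In each sum, the terms are mutually orthogonal. Therefore $\|(\widetilde{\mathcal B}-\widehat{\mathcal B})(M)\|_{\mathrm F}\le4\zeta\|M\|_{\mathrm F}$. We apply this to the last term of

$$A-\widetilde{\mathcal B}(A)=\big(\widehat A-\widetilde{\mathcal B}(\widehat A)\big)+(I-\widehat{\mathcal B})(A-\widehat A)+(\widehat{\mathcal B}-\widetilde{\mathcal B})(A-\widehat A),$$

which is thus $\mathcal O_\prec(\varepsilon^2n^{5.1})=\mathcal O_\prec(\varepsilon n^{0.1})$. By (4.2), the second term equals $UL(E)U^*+\mathcal O_\prec(\varepsilon)$. None of these error bounds depends on $\widetilde Q$. ∎

### 5.1. Optimality of the fast route

We use Anderson's inequality [1] in the following form. If $\xi$ is uniform on a centered box, $M$ is a linear map into a Euclidean space, and $w$ is a vector of that space, then

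$$\mathbb P(\|w+M\xi\|\le\rho)\le\mathbb P(\|M\xi\|\le\rho).\tag{5.1}$$

Indeed, projecting $w$ onto the range of $M$ only increases the left-hand side. The event then becomes a translate of the symmetric convex set on the right.

**Theorem 5.2.** *Under the assumptions of Theorem 4.5, let $\widetilde Q\in\mathrm O(n)$ be any measurable function of $\mathrm{fl}(\Omega)$ and $\ell$. Then, for every $x>0$,*

$$\limsup_{n\to\infty}\ \mathbb P\big(r(\widetilde Q)\le x\,c_n\varepsilon n\big)\le\mathbb P(1/|Z|\le x).$$

*Proof.* Let $\rho=xc_n\varepsilon n\|A\|_{\mathrm F}+\varepsilon n^{1/4}$. By Lemmas 5.1 and 4.2, the probability on the left is at most

$$\mathbb P\big(\|B(\widetilde Q)+L(E^\circ)\|_{\mathrm F}\le\rho\big)+o(1).$$

The matrix $B(\widetilde Q)$, the map $L$ and the number $\rho$ are determined by $\mathcal F$. Conditionally on $\mathcal F$, inequality (5.1) allows us to remove $B(\widetilde Q)$. Theorem 4.5 concludes the proof. ∎

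### 5.2. The value of additional information

An algorithm may go back to $A$, for example to read entries or to compute matrix-vector products. We model everything it learns in this way as a *message* of $b$ bits, which is an arbitrary measurable function of $A$.

**Theorem 5.3.** *Under the assumptions of Theorem 4.5, there is $c>0$ with the following property. Let $b\to\infty$ with $b\le cn^2$, and let $\widetilde Q\in\mathrm O(n)$ be any measurable function of $\mathrm{fl}(\Omega)$, of $\ell$ and of a message of $b$ bits. Then, w.h.p.,*

$$r(\widetilde Q)\ge c\,\frac{\varepsilon n}{\sqrt b}.$$

*Proof.* Let $t=n^2/(\Lambda b)$, where $\Lambda$ is a large constant chosen below. We require $c\le1/(\Lambda t_0)$. By Theorem 3.1(c), the set $\mathcal I_0$ of pairs $i<j$ with $\kappa_{ij}>t$ has w.h.p. at least $c_1\Lambda b$ elements. It is w.h.p. contained in the set $\mathcal I$ of pairs with $\widehat\kappa_{ij}>t/2$, which is determined by $\mathcal F$.

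Let $\Pi$ map $E$ to the vector of all $\sqrt2\operatorname{Re}f_{ij}$ and $\sqrt2\operatorname{Im}f_{ij}$ with $(i,j)\in\mathcal I$. Its rows are orthonormal. For every matrix $B$ determined by $\mathcal F$, keeping only the entries in $\mathcal I$ gives

$$\|B+L(E)\|_{\mathrm F}\ge\tfrac t3\,\|w+\Pi E\|_2,\tag{5.2}$$

where $w$ is also determined by $\mathcal F$.

Let $h'_{\mu\nu}=\min\{h_{\mu\nu},\varepsilon\operatorname{ufp}(n^{-1/2})\}$. The ratio $h_{\mu\nu}/h'_{\mu\nu}$ is an integer. Given $\mathcal F$, each $e_{\mu\nu}$ is therefore the sum of a centered uniform variable on an interval of length $h'_{\mu\nu}$ and of an independent discrete variable. Condition also on the discrete variables. Then $w+\Pi E=w'+M\xi$, where $M=\Pi\operatorname{diag}(h'_{\mu\nu}/\sqrt{12})$ and $\xi$ has independent coordinates, uniform on $[-\sqrt3,\sqrt3]$.

We have $\|M\|_2^2\le\varepsilon^2/(12n)$. Averaging Lemma 4.3 with the weight $\psi_2$ over the $2|\mathcal I_0|$ directions of $\mathcal I_0$ shows that, w.h.p.,

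$$\|M\|_{\mathrm F}^2\ge\frac{\varepsilon^2}{12n}\,c_2\Lambda b,\tag{5.3}$$

where $c_2>0$ does not depend on $\Lambda$. The event (5.3) belongs to $\mathcal F$.

By the Hanson–Wright inequality [15, Thm. 2.1], there is an absolute constant $c_3>0$ such that

$$\mathbb P\big(\|M\xi\|_2\le\tfrac12\|M\|_{\mathrm F}\big)\le2\exp\big(-c_3\|M\|_{\mathrm F}^2/\|M\|_2^2\big).$$

By (5.1), the same bound holds with the shift $w'$. Choose $\Lambda$ such that $c_2c_3\Lambda\ge1$. On the event (5.3), inequality (5.2) then gives

$$\mathbb P\big(\|B+L(E^\circ)\|_{\mathrm F}\le c_4\varepsilon n^{3/2}/\sqrt b\ \big|\ \mathcal F\big)\le2e^{-b}$$

for a constant $c_4>0$.

Given $\mathcal F$, the matrix $B(\widetilde Q)$ takes at most $2^b$ values. The union bound over these values is $2(2/e)^b\to0$. Since $\varepsilon n^{3/2}/\sqrt b\ge\varepsilon\sqrt n$ and $\|A\|_{\mathrm F}\le2\sqrt n$, the claim follows from Lemma 5.1, after decreasing $c$ if necessary. ∎

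Both theorems extend to randomized rules by conditioning on the random seed.

## 6. A sparse correction of the Schur vectors

To reach an accuracy $\varepsilon t$, the correction step of [11, Alg. 4.1] recomputes every cluster of imaginary parts whose consecutive gaps are at most $\|A\|_{\mathrm F}/t$. For an orthogonal matrix and $t\le\sqrt n$, the whole spectrum is one cluster. By Theorem 3.1(a), however, only a fraction $\mathcal O(1/t)$ of the *pairs* has an amplification factor above $t$. Algorithm 6.1 applies a first-order correction to those pairs. It reuses the products $H\widehat q_{2j-1}$ formed for the Rayleigh quotients. The complex notation is a shorthand, and the algorithm can be carried out in real arithmetic.

---

**Algorithm 6.1** Sparse correction of the fast route

**Input:** $H$, the output $(\widehat Q,\widehat S)$ of the fast route, the products $H\widehat q_{2j-1}$, and $t\ge1$.

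**Output:** Corrected Schur vectors $\widetilde Q$.

**step 1:** Compute $H\widehat q_{2j}$ for every $j$ with $\widehat y_j<4/t$.

**step 2:** *Select* every $(i,l)$ with $i<j$, $l=\pm j$ and $|\widetilde x_i-\widetilde x_j|>t\,|\widehat y_i-\widehat y_l|$.

**step 3:** For each selected $(i,l)$, set $X_{il}=m_{il}/(\widetilde x_j-\widetilde x_i)$, where $m_{il}=u_i^*Hu_l$ if $\widehat y_j<4/t$, and $m_{il}=\sqrt2\,u_i^*H\widehat q_{2j-1}$ otherwise.

**step 4:** Complete $X$ by $X_{lk}=-\overline{X_{kl}}$ and $X_{-k,-l}=\overline{X_{kl}}$, with zeros elsewhere.

**return** $\widetilde Q=(I+UXU^*)\widehat Q$.

---

### 6.1. Accuracy and complexity

The first bound below allows an arbitrary backward error on $\Omega$, not only that of rounding.

**Theorem 6.1.** *Let $A$ be drawn from Ensemble H or U, let $\varepsilon\le n^{-5}$ and $1\le t\le n$. Let $\widehat\Omega$ be any skew-symmetric matrix, possibly depending on $A$, such that $\|\Omega-\widehat\Omega\|_{\mathrm F}\le C\varepsilon\|A\|_{\mathrm F}$. In exact arithmetic, the output of Algorithm 6.1 satisfies $\|\widetilde Q^\top\widetilde Q-I\|_{\mathrm F}\prec\varepsilon$ and*

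$$\|A\widetilde Q-\widetilde Q\widehat S\|_{\mathrm F}\le4t\,\|\Omega-\widehat\Omega\|_{\mathrm F}+\mathcal O_\prec(\varepsilon).$$

*If $\widehat\Omega=\mathrm{fl}(\Omega)$, this residual is $\mathcal O_P(\varepsilon\sqrt t\,\|A\|_{\mathrm F})$. The algorithm requires $\mathcal O_P(n^3/t)$ flops in Ensemble H, and $\mathcal O_P(n^3/t^a)$ flops for each fixed $a<1$ in Ensemble U.*

*Proof.* We call an entry selected if it is obtained from a selected $(i,l)$ by the symmetries of step 4. Replacing $\widehat z$ by $\widetilde z$ in $L(E)$ changes it by $\mathcal O_\prec(\varepsilon^2n^4)$. Call the resulting matrix $\widetilde L$. By (4.2),

$$U^*AU=\operatorname{diag}(z_k)+\widetilde L+R,\qquad\|R\|_{\mathrm F}\prec\varepsilon^2n^5\le\varepsilon.$$

Subtracting $U^*\Omega U$ gives, for $k\ne l$,

$$u_k^*Hu_l=\frac{\widetilde x_k-\widetilde x_l}{\mathrm i(\widehat y_k-\widehat y_l)}f_{kl}+R_{kl}.\tag{6.1}$$

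If $\widehat y_j\ge4/t$, then $(i,-j)$ is not selected, and $m_{ij}=u_i^*Hu_j+u_i^*Hu_{-j}$. In all cases, we can therefore write

$$X_{il}=-\frac{f_{il}}{\mathrm i(\widehat y_i-\widehat y_l)}+\frac{R_{il}+\Delta_{il}}{\widetilde x_j-\widetilde x_i},\tag{6.2}$$

where $\Delta_{il}$ is either zero or the entry (6.1) at the unselected position $(i,-j)$. Since $|\widetilde x_j-\widetilde x_i|\ge g/2$ for selected entries, (6.1) and (6.2) give

$$\|X\|_{\mathrm F}\le C(\|E\|_{\mathrm F}+\|R\|_{\mathrm F})/g\prec\varepsilon n^{5/2}.$$

The matrix $UXU^*$ is real and skew-symmetric. Hence $\|\widetilde Q^\top\widetilde Q-I\|_{\mathrm F}\le\|X\|_{\mathrm F}^2\prec\varepsilon$.

Let $\widetilde D=\operatorname{diag}(\widetilde z_k)$. The residual is the Frobenius norm of

$$U^*AU(I+X)-(I+X)\widetilde D=\operatorname{diag}(z_k-\widetilde z_k)+\widetilde L+\widetilde DX-X\widetilde D+\mathcal O_\prec(\varepsilon).$$

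At a selected entry, the first term of (6.2) cancels $\widetilde L_{il}$. What remains has modulus at most $\sqrt2|R_{il}+\Delta_{il}|$, because $|\widetilde z_i-\widetilde z_l|\le\sqrt2|\widetilde x_i-\widetilde x_j|$. At an unselected off-diagonal entry, the modulus is $\widetilde\kappa_{kl}|f_{kl}|$. Each unselected entry occurs at most once among the $\Delta_{il}$. With Lemma 4.1, this yields

$$\|A\widetilde Q-\widetilde Q\widehat S\|_{\mathrm F}\le\|E\|_{\mathrm F}+\Big(3\sum_{\text{unselected}}\widetilde\kappa_{kl}^2|f_{kl}|^2\Big)^{1/2}+\mathcal O_\prec(\varepsilon).$$

In this sum, $\widetilde\kappa_{kl}\le\sqrt2\,t$, which proves the first bound. We also have $\widetilde\kappa_{kl}\le2\min(\widehat\kappa_{kl},t)$ w.h.p., so Corollary 4.4 proves the second.

Step 2 costs $\mathcal O(n^2)$ flops and selects w.h.p. at most $2N(t/2)=\mathcal O_P(n^2/t)$ entries. Each entry costs $\mathcal O(n)$ flops at step 3. It costs $\mathcal O(n)$ flops in the final product as well, since $\widetilde Q$ is $\widehat Q$ times a real matrix with the block sparsity of $I+X$. Step 1 costs $2n^2$ flops for each of the selected $j$, all of which satisfy $y_j<5/t$. The expected number of such $j$ is $\mathcal O(n/t)$ in Ensemble H, by domination. It is $\mathcal O(n/t^a)$ in Ensemble U, since $\mathbb Ey_1^{-a}<\infty$ before sorting. ∎

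For any $t\to\infty$, however slowly, the leading cost thus remains that of the fast route. For Haar-distributed matrices and $t=n$, an additional $\mathcal O_P(n^2)$ flops already reduce the loss in Theorem 4.5 from $n$ to $\sqrt n$.

### 6.2. Sharpness of the lower bound

Quantizing the correction shows that Theorem 5.3 has the right order.

**Theorem 6.2.** *Under the assumptions of Theorem 4.5, for every $\delta>0$ there is $C_\delta$ with the following property. For $1\le b\le n^2$, there are a message of $b$ bits and a function $\widetilde Q\in\mathrm O(n)$ of $\mathrm{fl}(\Omega)$, $\ell$ and this message such that, for large $n$,*

$$\mathbb P\big(r(\widetilde Q)\le C_\delta\,\varepsilon n/\sqrt b\big)\ge1-\delta.$$

*Proof.* Let $t\ge1$. For each $(i,l)$ with $i<|l|$ and $\widehat\kappa_{il}>t$, the message contains the Gaussian integer $m_{il}$ nearest to $\widehat\kappa_{il}f_{il}/(t\eta)$. The list of these positions is determined by $\widehat\Omega$ and $\ell$. The bounds below involve only $|f_{il}|$, so any fixed convention for the phases of the $u_j$ can be used.

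With a prefix code of length $\mathcal O(\log(2+|m_{il}|))$, the message has at most

$$C\sum_{\widehat\kappa_{il}>t}\Big(1+\log\frac{\widehat\kappa_{il}}t+\frac{|f_{il}|^2}{\eta^2}\Big)$$

bits. The first two terms sum w.h.p. to at most $C\big(N(t/2)+\int_{t/2}^\infty N(u)\,du/u\big)$. This is $\mathcal O_P(n^2/t)$ by Theorem 3.1(a). The third term has the same bound by Corollary 4.4. For $t=C'_\delta n^2/b$, the message therefore fits into $b$ bits with probability at least $1-\delta/2$.

At the listed positions, set

$$f'_{il}=\frac{t\eta\,m_{il}}{\widehat\kappa_{il}},\qquad X_{il}=-\frac{f'_{il}}{\mathrm i(\widehat y_i-\widehat y_l)}.$$

Complete $X$ as in step 4 of Algorithm 6.1, and let $\widetilde Q=Ue^XU^*\widehat Q$. This matrix is real and orthogonal. Since $|f'_{il}|\le2|f_{il}|$, we have $\|X\|_{\mathrm F}\prec\varepsilon n^{5/2}$. By Lemma 4.1, with $\widehat D=\operatorname{diag}(\widehat z_k)$,

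$$e^{-X}U^*AUe^X=\operatorname{diag}(z_k)+L(E)+\widehat DX-X\widehat D+\mathcal O_\prec(\varepsilon).$$

Apart from the error term, the listed entries have modulus $\widehat\kappa_{il}|f_{il}-f'_{il}|\le t\eta$. There are $\mathcal O_P(n^2/t)$ of them. The other off-diagonal entries are bounded by Corollary 4.4. Hence $r(\widetilde Q)^2\|A\|_{\mathrm F}^2=\mathcal O_P(\varepsilon^2nt)$, which is the claim. ∎

## 7. Conclusion

For Haar-distributed special orthogonal matrices and for Ensemble U, in even dimension and with $\varepsilon\le n^{-5}$, we determined how accurately the correctly rounded skew-symmetric part specifies the Schur vectors. The relative residual of the fast route is asymptotically distributed as $c_n\varepsilon n/|Z|$, and no better treatment of that matrix can reduce it. The loss comes from the nearly horizontal chords between eigenvalues, whose slopes obey the same Poisson law in both ensembles.

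The missing information can be quantified: given the label, $b$ additional bits lead to a residual of order $\varepsilon n/\sqrt b$. Removing the loss entirely requires of the order of $n^2$ bits. Reducing it to any diverging factor requires only $o(n^3)$ additional flops.

Some cases remain outside this analysis. The limit law and the lower bounds are proved for $\mathrm{fl}(\Omega)$, and not for the skew-symmetric part of $\mathrm{fl}(A)$, whose errors have a different structure. We did not analyze the rounding errors committed within Algorithm 6.1, nor matrices with real eigenvalues. Finally, we did not optimize the condition $\varepsilon\le n^{-5}$, which in double precision corresponds to $n\le1350$ approximately.

## Appendix A. Proof of Lemma 4.3

We condition on the eigenvalues and set $W_{\mu\nu}=n^2\psi(\omega_{\mu\nu})T_{\mu\nu}T'_{\mu\nu}$. The sum in the lemma is $n^{-2}\sum_{\mu<\nu}W_{\mu\nu}$. We have $\psi(\omega)\le n\omega^2$, and $\sqrt n\,\omega_{\mu\nu}$ and $nT_{\mu\nu}$ have uniformly bounded moments of every order. The same is thus true of $W_{\mu\nu}$. This proves the boundedness statement.

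For the convergence, it suffices to consider a deterministic sequence of spectra with $\|K\|_{\mathrm F}^2/n\to s^2$, where $K=\frac12(S-S^\top)$, together with an arbitrary choice of $T,T'$ for each $n$. These two directions involve at most four blocks of $K$, that is, at most eight columns of $Q$. We may pass to a subsequence along which the pattern of coincidences between these blocks and the types of the two directions are constant. We may also assume that $\beta_n=\sqrt n\operatorname{ufp}(n^{-1/2})\in(\frac12,1]$ converges. Since

$$\sqrt n\operatorname{ufp}(u/\sqrt n)=\beta_n\operatorname{ufp}(u/\beta_n),$$

the functions $u\mapsto\psi(u/\sqrt n)$ then converge locally uniformly outside a closed countable set.

The first four rows of $Q$ are obtained by applying the Gram–Schmidt process to independent standard Gaussian vectors $g_1,\dots,g_4$. Therefore,

$$\sqrt n\,r_\mu=g_\mu+\sum_{\nu\le\mu}\mathcal O_P(n^{-1/2})\,g_\nu,$$

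with scalar coefficients. Since $g_\mu^\top Kg_\nu=\mathcal O_P(\sqrt n)$, it follows that

$$\sqrt n\,\omega_{12}=n^{-1/2}g_1^\top Kg_2+o_P(1),\qquad\sqrt n\,\omega_{34}=n^{-1/2}g_3^\top Kg_4+o_P(1).$$

Setting the distinguished blocks of $K$ to zero changes these expressions by $\mathcal O_P(n^{-1/2})$. It also makes them independent of the distinguished coordinates of the $g_\mu$. Given $g_1$, the first expression is Gaussian with variance $\|Kg_1\|_2^2/n\to s^2$, and the same holds for the second given $g_3$. Consequently, $\sqrt n\,\omega_{12}/s$, $\sqrt n\,\omega_{34}/s$ and the entries of $\sqrt nQ$ in the first four rows and the distinguished columns converge jointly to independent standard normal variables.

The distribution of $Q$ is invariant under row permutations, so $\mathbb E[n^2T_{12}T'_{12}]=n^2\langle T,T'\rangle/\binom n2\to2\langle T,T'\rangle$. The moment bounds give uniform integrability, and we obtain

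$$\mathbb EW_{12}=2\overline\psi\langle T,T'\rangle+o(1),\qquad\mathbb EW_{12}W_{34}=\big(2\overline\psi\langle T,T'\rangle\big)^2+o(1).$$

Overlapping index pairs contribute $\mathcal O(1/n)$ to the second moment of $n^{-2}\sum_{\mu<\nu}W_{\mu\nu}$. By permutation invariance, this sum minus $\overline\psi\langle T,T'\rangle$ therefore tends to zero in $L^2$.

Finally, by Lemma 4.2, we have $\psi(\widehat\omega_{\mu\nu})=\psi(\omega_{\mu\nu})$ for all entries w.h.p., and these weights are simultaneously $\prec1$. By Lemma 4.1, $\|\widehat T-T\|_{\mathrm F}\le C\|U-V\|_{\mathrm F}\prec\varepsilon n^{5/2}$ for all directions. The last statement follows from the Cauchy–Schwarz inequality. ∎
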